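# All iterations of the Controlled Loosening-up (CLuP) algorithm: exact performance and dimension-free convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLuP detects a binary MIMO signal by solving a sequence of convex programs with the same channel matrix. Stojnic [1] gave a theorem for its first iteration, derived predictions for later iterations heuristically, and observed that the number of iterations does not grow with the dimension. We prove an exact characterization of every iteration. We then prove linear convergence, with dimension-free constants and an exactly determined contraction factor, along the whole stable branch of the predicted limits. For this the radius is raised to its final value over a bounded number of steps. In an explicit smaller range a constant radius suffices, and CLuP converges from every start to the global optimum of the underlying nonconvex program. At low noise that range contains radii whose error probability is optimal up to a factor $1+o(1)$.

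**Index Terms: Controlled Loosening-up (CLuP); MIMO detection; State evolution; Random duality theory.**

## 1 Introduction

Consider the system
$$y=Ax_{sol}+\sigma v,\qquad x_{sol}\in\{-1,1\}^n,$$
where $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/n)$ entries and $v$ is an independent standard Gaussian vector. Throughout, $\sigma>0$ and $m/n\to\alpha>1/2$. For vectors of any length we write $\langle u,u'\rangle=u^Tu'/n$ and $\|u\|^2=\langle u,u\rangle$. The unnormalized norm is $\|\cdot\|_2$. Set
$$K_r=\{x\in[-1,1]^n:\|y-Ax\|\le r\},\qquad \mathcal T_r(c)=\arg\max_{x\in K_r}\langle c,x\rangle .$$
CLuP with radii $r_1\le r_2\le\cdots$ is the iteration
$$x^k\in\mathcal T_{r_k}(x^{k-1}).\tag{1}$$
With a constant radius this is the algorithm of [1, 2], up to scaling. There the radius is written $r=r_{sc}r_{plt}$, where $r_{plt}$ is the limiting minimum of $\|y-Ax\|$ over the cube.

After flipping signs of columns we may take $x_{sol}=\mathbf 1$. The error rate $p_{err}^{(k)}$ is then the fraction of negative entries of $x^k$. An *independent start* is a sign vector $x^0$, independent of $(A,v)$, whose fraction of entries $+1$ tends to some $\rho\in(0,1)$. We condition on it.

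Theorem 1 of [1] describes $x^1$. We extend it in three ways.

> 1. **Every iteration (Theorem 1).** For all radii above $r_{plt}$, an explicit recursion gives the limiting joint law of $x^0,\dots,x^k$ for every $k$.
> 2. **The number of iterations (Theorem 2).** For every $r$ below an explicit $r_*(\alpha,\sigma)$, CLuP with a bounded initial ramp of radii reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of $n$. We determine the contraction factor, and the predicted error rates hold uniformly in $k$.
> 3. **Constant radius (Theorem 3).** Under an explicit scalar condition no ramp is needed, and the limit is the unique maximizer of $\|x\|$ over $K_r$.

The closest rigorous results concern other sequences of convex programs. Celentano, Cheng, Pananjady and Verchand [5] prove state evolution for saddle-point updates with smooth, strongly convex penalties. Zhang and Li [6] treat a fixed number of linear programs, each with a fresh independent objective. The programs in (1) have neither strongly convex penalties nor fresh objectives, and Theorems 2 and 3 concern an unbounded number of rounds.

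The case $r=r_{plt}$ is the box relaxation [4]. Vilucchio et al. [7] compute optimal values of nonconvex problems under the replicon condition, which is one of our two stability conditions. Papailiopoulos [8] proves exact recovery by a different algorithm when the SNR grows with $n$. Starting CLuP from the box relaxation and running it in phases were proposed in [3].

Several of our tools are borrowed. Gaussian conditioning and the overlap contraction behind Lemma 3 are due to Bolthausen [9]; see also [10]. Hilbert space formulations of state evolution appear in [5], which also announces an infinite-dimensional representation. Passing from approximate to exact optimizers through restricted singular values follows [11]. Applying a Gaussian comparison after conditioning follows [12].

Section 2 builds a limiting model, Section 3 treats the individual iterations, and Section 4 proves convergence. "Whp" means with probability tending to one, and $o(1)$ is a scalar or vector whose norm tends to zero in probability. We use freely that $[A,\ v/\sqrt n]$ has bounded operator norm whp. The projection onto $[-1,1]$ is $\operatorname{clip}$, and $Q$ is the Gaussian tail function.

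## 2 CLuP – the limiting model

### First step – Forming the limiting operator

Let $e$ be a sign with $P(e=1)=\rho$, and let $g_1,g_2,\dots$ be standard normals, all independent. Let $H$ be the $L^2$ space they generate and put $\hat H=H\oplus\mathbb R$. The $H$-component of $\Xi\in\hat H$ is $\Xi^\circ$. We regard $H\subset\hat H$ and $\mathbb R^n\subset\mathbb R^{n+1}$ by appending a zero.

The space $\hat H$ has an orthonormal basis made of $(0,1)$ and of products of functions of $e$ with Hermite polynomials. List it as $\varphi_1,\varphi_2,\dots$ so that $\varphi_j$ involves only $e,g_1,\dots,g_{j-1}$. (Fix any enumeration and always take the first unused admissible element.) Define an isometry $B:\hat H\to\hat H$ and an operator $\mathcal A$ by
$$B\varphi_j=g_j,\qquad \mathcal A=\sqrt\alpha\,I-B^*.$$
The variables $B\xi$ are centered, jointly Gaussian and independent of $e$. For a subspace $V$ let $\mathcal F_V=\sigma(e,B\xi:\xi\in V)$. For $X\in H$ put
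$$\hat X=(1-X,\sigma),\qquad U(X)=\mathcal A\hat X=\sqrt\alpha\hat X+B^*X,\qquad W(X)=(\mathcal A^*U(X))^\circ .$$

Given i.i.d. standard normals $g_{ji}$, associate with $\Xi=(\Xi^\circ,t)$ the vector $[\Xi]\in\mathbb R^{n+1}$ with entries $\Xi^\circ(x^0_i,g_{1i},g_{2i},\dots)$ for $i\le n$ and last entry $t\sqrt n$. By the law of large numbers, inner products and empirical laws of such vectors converge to their counterparts in $\hat H$. An event also denotes the set of indices $i$ at which it occurs.

Write $\tilde A=[A,\ v/\sqrt n]$ and $w(x)=A^T(y-Ax)$. Then $y-A[X]=\tilde A[\hat X]$.

**Lemma 1.** *One can couple $\tilde A$ with $(g_{ji})$ so that the following hold.*

*(a) For every $\Xi\in\hat H$, $\tilde A^T\tilde A[\Xi]=[\mathcal A^*\mathcal A\Xi]+o(1)$. In particular, $\|y-A[X]\|=\|U(X)\|+o(1)$ and $w([X])=[W(X)]+o(1)$.*

*(b) Fix $T$, and let $P_T$ project onto the orthogonal complement of $[\varphi_1],\dots,[\varphi_T]$. There is a matrix $G_T$ with $m-T$ rows and i.i.d. $N(0,1/n)$ entries, independent of $[g_1],\dots,[g_T]$, such that uniformly in $\|d\|\le2$,*
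$$\|\tilde Ad\|^2=\sum_{j\le T}\langle\sqrt\alpha[\varphi_j]-[g_j],d\rangle^2+\|G_TP_Td\|^2+o(1).\tag{2}$$

*Proof.* At stage $j\le\sqrt n$ the vector $[\varphi_j]$ is already known. Orthonormalize it against $f_1,\dots,f_{j-1}$ to get $f_j$, taking any new orthonormal vector in case of degeneracy. Reveal $\tilde Af_j$ and orthonormalize it against $\psi_1,\dots,\psi_{j-1}$ to get $\psi_j$. Then reveal $\tilde A^T\psi_j$.

By induction and rotational invariance, the block of $\tilde A$ between the complements of the $f$'s and of the $\psi$'s remains i.i.d. Gaussian given the history. This block gives $G_T$.

For fixed $j$, the vector $\tilde A^T\psi_j$ has component $0$ along $f_i$ for $i<j$, and component $\sqrt\alpha+o(1)$ along $f_j$. On the complement of $f_1,\dots,f_j$ it is conditionally standard Gaussian. Negate this last part and complete it to a standard Gaussian vector with $j$ independent normals. Its first $n$ entries define $(g_{ji})_i$. For $j>\sqrt n$ use independent normals. For fixed $j$ we obtain
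$$f_j=[\varphi_j]+o(1),\qquad \tilde A^T\psi_j=[\mathcal A^*\varphi_j]+o(1).$$
Since $\tilde Af_j\in\operatorname{span}(\psi_1,\dots,\psi_j)$, this proves (b). Since also $\mathcal A\varphi_j\in\operatorname{span}(\varphi_1,\dots,\varphi_j)$, it proves (a) for $\Xi=\varphi_j$. Linearity, density and boundedness of the operators give (a) in general. ∎

We work under this coupling from now on.

### Second step – Bounding $A$ from below

We use Gordon's min-max inequality [13, 14], combined with Gaussian concentration, in the following form. Let $G$ have $(\alpha+o(1))n$ rows and i.i.d. $N(0,1/n)$ entries, and let $g$ be a standard Gaussian vector. For $\eta>0$ and large $n$, every deterministic family $(\xi_t,c_t)$ with $\|\xi_t\|\le2$ and bounded real $c_t$ satisfies
$$\inf_t\big(\|G\xi_t\|+c_t\big)\ge E\inf_t\big(\sqrt\alpha\|\xi_t\|-\langle g,\xi_t\rangle+c_t\big)-\eta\tag{3}$$
with probability at least $1-e^{-n\eta^2/32}$.

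**Lemma 2.** *Let $V\subset\hat H$ be finite-dimensional and let $F\in\mathcal F_V$ have probability $p>0$. Let $\mathcal M\subset L^2(\mathcal F_V)$ be a finite-dimensional space of variables vanishing off $F$. For every $\eta>0$ there is $\varepsilon>0$ such that whp*
$$\|Ad\|\ge\sqrt\alpha\operatorname{dist}(d,[V])-\sqrt p\operatorname{dist}(d,[\mathcal M])-\eta\|d\|$$
*for all $d\in\mathbb R^n$ with at most $\varepsilon n$ nonzero entries outside $F$.*

*Proof.* First suppose $V\subset\Phi_T:=\operatorname{span}(\varphi_1,\dots,\varphi_T)$. We show that $\varepsilon$ can be chosen to depend only on $\eta$.

Take an orthonormal basis $\xi_1,\dots,\xi_l$ of $\Phi_T\cap V^\perp$ and put $\gamma_i=B\xi_i$. These variables are independent of $\mathcal F_V$. Hence the $\gamma_i1_F/\sqrt p$ are orthonormal and orthogonal to $\mathcal M$. Let $\mathcal M'$ be their span together with $\mathcal M$.

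Let $\|d\|=1$, with support in $F\cup D$, where $D\subset F^c$ and $|D|\le\varepsilon n$. The projection of $g$ onto a space of bounded dimension is $o(1)$. So for fixed $D$, uniformly in $d$,
$$\langle g,P_Td\rangle\le\sqrt{p+\varepsilon}\operatorname{dist}(d,[\mathcal M'])+o(1).$$
Apply (3) conditionally on $[g_1],\dots,[g_T]$. For $\varepsilon$ small in terms of $\eta$, a union bound over $D$ gives whp
$$\|G_TP_Td\|\ge\sqrt\alpha\|P_Td\|-\sqrt p\operatorname{dist}(d,[\mathcal M'])-\eta/2 .$$
Define two vectors in $\mathbb R^{l+1}$:
$$t=\big((\langle[\xi_i],d\rangle)_i,\ \|P_Td\|\big),\qquad s=\big((\langle[\gamma_i],d\rangle)_i,\ \sqrt p\operatorname{dist}(d,[\mathcal M'])\big).$$
By (2) and the triangle inequality, $\|Ad\|\ge\sqrt\alpha\|t\|_2-\|s\|_2-\eta/2-o(1)$. Here $\|t\|_2=\operatorname{dist}(d,[V])+o(1)$.

Replacing each $\gamma_i$ by $\gamma_i1_F$ moves $s$ by at most
$$\sup_{\|\omega\|_2=1}\Big\|1_D\sum_i\omega_i[\gamma_i]\Big\|\le(3\varepsilon)^{1/4}+o(1),$$
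by Cauchy–Schwarz and convergence of fourth moments. After the replacement, $\|s\|_2^2=p\operatorname{dist}(d,[\mathcal M])^2+o(1)$. This proves the special case.

In general, approximate an orthonormal basis of $V$ by an orthonormal family in some $\Phi_T$. Define $\tilde F$ and $\tilde{\mathcal M}$ by the same functions of $e$ and of the new Gaussian variables. Their laws are unchanged. They converge to the originals in $L^2$, because bounded Lipschitz functions are dense. Apply the special case with $\eta/2$, halve the resulting $\varepsilon$, and then take the approximation fine enough. ∎

### Third step – Solving the self-consistency equation

**Lemma 3.** *Let $V$ be finite-dimensional with $V^\circ\subset L^2(\mathcal F_V)$, and let $P^\perp$ project onto $V^\perp$. Fix $M\in L^2(\mathcal F_V)$ and $b>0$. For a unit vector $\chi\perp V$ put $X_\chi=\operatorname{clip}(M-bB\chi)$. The numbers $s=\|P^\perp\hat X_\chi\|$ and $p=P(|X_\chi|<1)$ do not depend on $\chi$. If $b^2p<s^2$, exactly one $\chi$ satisfies $P^\perp\hat X_\chi=s\chi$.*

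*Proof.* The variable $B\chi$ is standard normal and independent of $\mathcal F_V$, which gives the first claim. Conditionally on $\mathcal F_V$, expand $h\mapsto\operatorname{clip}(M-bh)$ in normalized Hermite polynomials, with coefficients $c_j$. For $q=\langle\chi,\chi'\rangle$,
$$\|X_\chi-X_{\chi'}\|^2=2\sum_jE[c_j^2](1-q^j)\le2(1-q)\sum_jjE[c_j^2]=b^2p\|\chi-\chi'\|^2 .$$
So $\chi\mapsto P^\perp\hat X_\chi/s$ is a contraction of the unit sphere of $V^\perp$. ∎

This lemma produces the candidate limits of CLuP. For $a\ge1$, $\tau>0$ and a standard normal $h$, put
$$Y=a(1-\tau h),\quad \bar X=\operatorname{clip}Y,\quad Z=1-\bar X,\quad F=\{|Y|<1\},\quad p=P(F).$$
Suppose that
$$\alpha\tau^2=\sigma^2+EZ^2\tag{4}$$
and that $a^2p<\alpha$. Set
$$\kappa=\alpha/a-p>0,\qquad r=a\tau\kappa,\qquad \mu=(a-1)\kappa .$$
Lemma 3 with $V=\{0\}$ realizes $h=B\chi$ with $(Z,\sigma)=\sqrt\alpha\,\tau\chi$. Gaussian integration by parts gives $B^*\bar X=-a\tau p\chi$. Therefore
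$$U(\bar X)=r\chi,\qquad \mu\bar X+W(\bar X)=\kappa(Y-\bar X).\tag{5}$$

For $a=1$ the ratio $(\sigma^2+EZ^2)/\tau^2$ decreases from $\infty$ to $0$, so (4) has a unique solution. Also $p<1/2<\alpha$. Call the resulting variable $X_{plt}$ and the resulting radius $r_{plt}$. Inequality (6) below, with $\mu=0$, shows that this agrees with the definition in Section 1.

### Fourth step – Returning to finite dimension

Say that $N$ is *normal at* $X$ if $X=\operatorname{sign}N$ wherever $N\neq0$. Suppose $|X|\le1$, $\|U(X)\|=r$, and $N=\mu C+W(X)$ is normal at $X$, for some $C\in H$ and $\mu\ge0$. For $x$ in the cube put
$$d=x-[X],\qquad \Delta(d)=-\langle[N],d\rangle=\frac1n\sum_i|[N]_i||d_i| .$$
Expanding $\|y-Ax\|^2$ and using Lemma 1(a) gives, uniformly in $x\in K_{r'}$,
$$\tfrac12\|Ad\|^2+\Delta(d)\le-\mu\langle[C],d\rangle+\tfrac12(r'^2-r^2)+o(1).\tag{6}$$
Below, $\epsilon_\delta$ denotes deterministic positive quantities that tend to zero with $\delta$.

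**Lemma 4.** *In this setting let $F=\{N=0\}$ have probability $p\in(0,\alpha)$. Suppose $F\in\mathcal F_V$ for a finite-dimensional $V$ that contains no nonzero element of $H$ vanishing off $F$. Let $|r'-r|\le\delta$. Then whp:*

*(i) If $\mu=0$, every $x\in K_{r'}$ satisfies $\|x-[X]\|\le\epsilon_\delta$.*

*(ii) If $\mu>0$ and $r>r_{plt}$, the same holds for every $x\in\mathcal T_{r'}(c)$ with $\|c-[C]\|\le\delta$.*

*Proof.* In case (ii), a convex combination of $[X]$ and $[X_{plt}]$ lies in $K_{r'}$ and within $\epsilon_\delta$ of $[X]$. Hence $\langle c,d\rangle\ge-\epsilon_\delta$. In both cases the right side of (6) is at most $\epsilon_\delta$. The entries of $d$ are bounded and $N\ne0$ off $F$, so $\|d_{F^c}\|\le\epsilon_\delta$. It follows that $\|Ad_F\|\le\epsilon_\delta$.

Apply Lemma 2 with $\mathcal M=1_FV^\circ$. Since $\operatorname{dist}(d_F,[\mathcal M])\le\operatorname{dist}(d_F,[V])$,
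$$\|Ad_F\|\ge(\sqrt\alpha-\sqrt p)\operatorname{dist}(d_F,[V])-o(1).$$
By assumption, $\Xi\mapsto1_F\Xi^\circ$ has operator norm $c_0<1$ on $V$. Thus $\operatorname{dist}(d_F,[V])^2\ge(1-c_0^2-o(1))\|d_F\|^2$, and so $\|d_F\|\le\epsilon_\delta$. ∎

## 3 CLuP – $(k+1)$-th iteration performance analysis

### First step – Forming the random dual

Fix $r_{plt}<r_1\le r_2\le\cdots$. Let $h_1,h_2,\dots$ be independent standard normals, independent of $e$. Put $\mathcal F_k=\sigma(e,h_1,\dots,h_k)$ and $X_0=e$.

Suppose $X_1,\dots,X_k$ have been defined. Let $\chi_1,\dots,\chi_k$ be the Gram–Schmidt orthonormalization of $\hat X_1,\dots,\hat X_k$. Let $V_k$ be their span and $P^\perp$ the projection onto $V_k^\perp$. For $X\in L^2(\mathcal F_{k+1})$ put
$$\ell_j(X)=\sqrt\alpha\langle\hat X,\chi_j\rangle+E[h_jX],\qquad \ell(X)=\sqrt\alpha\|P^\perp\hat X\|+E[h_{k+1}X],$$
$$R(X)^2=\sum_{j\le k}\ell_j(X)^2+\ell(X)_+^2 .$$
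The random dual of iteration $k+1$ is the convex program
$$X_{k+1}=\arg\max\{E[X_kX]:\ |X|\le1,\ R(X)\le r_{k+1}\}.\tag{7}$$
If $\operatorname{sign}X_k$ is feasible, we say that the recursion *terminates* and set $X_j=\operatorname{sign}X_k$ for all $j>k$.

We prove by induction that, before termination, (7) has a unique solution and the variables can be realized in $H$ with $h_j=B\chi_j$ and
$$
\begin{gathered}
X_j=\operatorname{clip}Y_j,\qquad Y_j=M_j-\tau_jh_j,\qquad p_j:=P(|Y_j|<1)<\alpha,\\
U(X_j)\in V_j\setminus V_{j-1},\qquad\|U(X_j)\|=r_j,\\
N_j:=\mu_jX_{j-1}+W(X_j)=(\alpha-p_j)(Y_j-X_j).
\end{gathered}\tag{8}
$$
Here $M_j$ is $\mathcal F_{j-1}$-measurable and $\tau_j,\mu_j>0$. Assume (8) for $1\le j\le k$, and assume that $\operatorname{sign}X_k$ is infeasible. Note that $X_k\ne0$ almost surely.

### Second step – Forming the Lagrange dual

Program (7) is strictly feasible. To see this, choose a unit $\chi\perp V_k$ with $P^\perp B^*X_{plt}=-\|P^\perp B^*X_{plt}\|\chi$. Take $h_{k+1}=B\chi$ for the moment, and put $X'=E[X_{plt}\mid\mathcal F_{k+1}]$. Then $\ell_j(X')=\langle U(X_{plt}),\chi_j\rangle$, and
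$$\ell(X')\le\sqrt\alpha\|P^\perp\hat X_{plt}\|-\|P^\perp B^*X_{plt}\|\le\|P^\perp U(X_{plt})\| .$$
Hence $R(X')\le r_{plt}<r_{k+1}$.

A maximizer $X$ exists by weak compactness, and strict feasibility gives a Lagrange multiplier. The multiplier is nonzero because $\operatorname{sign}X_k$ is infeasible. So $R(X)=r_{k+1}$, and for some $\mu>0$ every solution maximizes $\mu E[X_kX]-R(X)^2/2$ subject to $|X|\le1$.

This function is differentiable. Indeed, $\ell>0$ forces $P^\perp\hat X\neq0$, and $\ell_+^2$ has derivative zero where $\ell\le0$. Its gradient at $X$ is
$$N=\mu X_k+\sum_{j\le k}\ell_j(\sqrt\alpha\chi_j^\circ-h_j)+\ell_+\Big(\frac{\sqrt\alpha\,(P^\perp\hat X)^\circ}{\|P^\perp\hat X\|}-h_{k+1}\Big),\tag{9}$$
with the last term omitted when $\ell\le0$. It is normal at $X$.

### Third step – Excluding degeneracy

We show that $\ell(X)>0$. This fact takes the place of strong convexity.

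Suppose $\ell(X)\le0$. Then $\sum_j\ell_j\chi_j$ has norm $r_{k+1}>0$, so $k\ge1$. The vectors $U(X_j)$ span $V_k$, so (9) becomes
$$N=\mu X_k+\Sigma,\qquad\Sigma=\sum_{j\le k}c_j(N_j-\mu_jX_{j-1}),$$
with constants $c_j$ that are not all zero. Let $l$ be the largest index with $c_l\neq0$.

If $l=k$, then given $\mathcal F_{k-1}$ the variable $N$ is a piecewise linear function of $h_k$ with no flat piece. So $N\ne0$ almost surely.

If $l<k$, the same conditioning shows that $N\ne0$ almost surely on $\{|Y_k|<1\}$. Thus $N=0$ requires $\Sigma=\pm\mu$. Conditioning on $\mathcal F_{l-1}$ shows that this has probability zero on $\{|Y_l|>1\}$.

In both cases $\pi:=P(N=0)\le p_l<\alpha$. The variable $N$ is $\mathcal F_k$-measurable and determines $X$ off $\{N=0\}$. Hence
$$|E[h_{k+1}X]|=\big|E\big[h_{k+1}1_{\{N=0\}}(X-E[X\mid\mathcal F_k])\big]\big|\le\sqrt\pi\,\|P^\perp\hat X\| .$$
Together with $\ell\le0$ and $\pi<\alpha$, this forces $\hat X\in V_k$. So $X=\sum_{j=1}^kb_jX_j$ with $\sum_jb_j=1$.

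The event that $|Y_j|<1$ for all $j\le k$ has positive probability. On it $(X_1,\dots,X_k)$ has a density, so $|X|\ne1$ almost surely. On the same event $N\ne0$, so $|X|=1$. This is a contradiction.

### Fourth step – Handling the random dual

Put $\tau=\|P^\perp\hat X\|/\sqrt\alpha>0$. The variable $(P^\perp\hat X)^\circ+X$ is $\mathcal F_k$-measurable. So (9) reads
$$N=(\ell/\tau)(M-\tau h_{k+1}-X)$$
for an $\mathcal F_k$-measurable $M$, and normality gives $X=\operatorname{clip}(M-\tau h_{k+1})$. With $p=P(|X|<1)$, integration by parts gives $\ell=\tau(\alpha-p)$. In particular $p<\alpha$.

A differentiable concave function has the same gradient at all its maximizers over a convex set. Given $\mathcal F_k$, the zero set of $N$ is an interval of values of $h_{k+1}$, and its endpoints determine $M$ and $\tau$. So the maximizer is unique.

Apply Lemma 3 with $V=V_k$, $b=\tau$ and $s=\sqrt\alpha\,\tau$. Its hypothesis is exactly $p<\alpha$. It realizes $h_{k+1}=B\chi_{k+1}$ with $P^\perp\hat X=\sqrt\alpha\,\tau\chi_{k+1}$. Now $B^*X=\sum_{j\le k+1}E[h_jX]\chi_j$, so
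$$U(X)=\sum_{j\le k}\ell_j\chi_j+\ell\,\chi_{k+1}.\tag{10}$$
Thus (9) says $N=\mu X_k+W(X)$, which completes the induction for (8).

**Theorem 1** (CLuP – every iteration). *Let $r_{plt}<r_1\le r_2\le\cdots$ and let $x^0$ be an independent start. The recursion (7) is uniquely defined. For every fixed $k$ and every choice of maximizers in (1), the empirical law of $(x^0_i,\dots,x^k_i)_{i\le n}$ converges in probability, in quadratic Wasserstein distance, to the law of $(X_0,\dots,X_k)$. In particular,*
$$p_{err}^{(k)}\to P(X_k<0),\qquad\langle x_{sol},x^k\rangle\to EX_k,\qquad\langle x^j,x^k\rangle\to E[X_jX_k].$$

*Proof.* We show by induction that $x^k=[X_k]+o(1)$.

Before termination, apply Lemma 4(ii) with $C=X_{k-1}$ and $V=V_k$. By (8), only the condition on $V$ needs checking. Suppose $\sum_{j\le k}b_j\hat X_j$ lies in $H$ and vanishes off $\{|Y_k|<1\}$. Then $\sum_jb_j=0$, and $\sum_jb_jX_j=0$ whenever $X_k=\pm1$. Both signs have positive probability given $\mathcal F_{k-1}$. So $b_k=0$ and $\sum_{j<k}b_jX_j=0$ almost surely, and the element is zero.

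At termination $X_k=\operatorname{sign}X_{k-1}$ is $\mathcal F_{k-1}$-measurable, so $\|U(X_k)\|=R(X_k)\le r_k$. From then on $X_k=\operatorname{sign}X_{k-1}$ and $\|U(X_k)\|\le r_k$, because the radii do not decrease. Mixing with $[X_{plt}]$ shows that $[X_k]$ is within $o(1)$ of $K_{r_k}$. Optimality then gives
$$\frac1n\sum_i|[X_{k-1}]_i|\,|x_i^k-[X_k]_i|=o(1),$$
and so $x^k=[X_k]+o(1)$.

The conclusions follow from the law of large numbers, since $X_k$ has no atom at zero. ∎

### 3.1 Summary and comparison with the predictions in [1]

Let $q=(\langle\hat X,\chi_1\rangle,\dots,\langle\hat X,\chi_k\rangle,\|P^\perp\hat X\|)/\|\hat X\|$. Then
$$R(X)=\max_{\|\omega\|_2\le1,\ \omega_{k+1}\ge0}\Big\{\sqrt\alpha\sqrt{\sigma^2+E(1-X)^2}\;\omega^Tq+E\Big[X\sum_{j\le k+1}\omega_jh_j\Big]\Big\}.$$
For $k=0$, dualizing the values of $E(1-X)^2$ and $E[e(1-X)]$ recovers the function $\xi_{RD}^{(1)}$ and the first-iteration program of [1]. For $k=1$ we obtain the objective proposed in Section 3 of [1].

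In general, $q$ and the optimal $\omega$ are the last rows of the Cholesky factors of the overlap matrices called $Q^{(k+1)}$ and $P^{(k+1)}$ there; for $\omega$ this follows from (10). The factor $f_{sph}^{(k+1)}$, left implicit in [1], is thus $\omega^Tq$.

## 4 CLuP – complexity analysis

### First step – Following the stable branch

Return to the variables of (4) and (5). Let $\zeta$ be the unit vector along the component of $Z1_F$ orthogonal to $\bar X1_F$. Define
$$\beta=\frac{(E[Z\zeta])^2}{\alpha\tau^2},\qquad\theta=\max\Big\{\beta,\sqrt{p/\alpha}\Big\},\qquad\lambda=(1-\theta)\Big(\alpha-\frac p\theta\Big),\qquad\vartheta=\frac\mu\lambda .\tag{11}$$
Call a solution of (4) *stable* if $a\theta<1$. This combines the replicon condition $a^2p<\alpha$ with the condition $a\beta<1$. The number $\lambda$ has the form of the smallest eigenvalue of a spiked Wishart matrix [15].

The function $t\mapsto(1-t)(\alpha-p/t)$ decreases strictly on $[\sqrt{p/\alpha},1]$ and equals $\mu$ at $t=1/a$. So stability implies $\vartheta<1$.

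The solution at $a=1$ is stable. Since $h>0$ on $\{Z=2\}$,
$$\tfrac12\partial_\tau(\alpha\tau^2-EZ^2)=\alpha\tau-aE[hZ1_F]\ge\alpha\tau-aE[hZ]=\tau(\alpha-a^2p).$$
By the implicit function theorem, the solution continues to a smooth branch $\tau(a)$ of stable solutions on a maximal interval $[1,a_*)$. We write $\bar X_a$ and $r(a)$ along it, and $\bar x_a=[\bar X_a]$. The map $a\mapsto\bar X_a\in H$ is continuous, because the contraction in Lemma 3 depends continuously on $a$.

By (4), $\tau$ stays in a compact subset of $(0,\infty)$. So if $a_*<\infty$, then $a\theta\to1$ along a sequence $a\uparrow a_*$, and along that sequence $\vartheta\to1$. Moreover $Z\le a\tau h_+$, which gives $p\le1/2$ and $\beta\le EZ^2/(\alpha\tau^2)\le a^2/(2\alpha)$. Hence
$$a_*\ge(2\alpha)^{1/3}\quad\text{for every }\sigma .\tag{12}$$

**Lemma 5.** *The function $r(a)$ is strictly increasing on $[1,a_*)$.*

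*Proof.* Let primes denote derivatives in $a$ at fixed $h$, and put $t=\tau'/\tau$. Then
$$Z'=\big(atZ+((a-1)t-1/a)\bar X\big)1_F,\qquad E[ZZ']=\alpha\tau^2t ,$$
the second identity coming from (4). We have $r=\alpha\tau-E[hZ]$, and $\tau h=Z+(1-1/a)\bar X$ on $F$. Therefore $\tau r'=-(1-1/a)E[\bar XZ']$.

If $E[\bar XZ']=0$, then $Z'=atE[Z\zeta]\zeta$, and so $t=a\beta t$. Stability gives $t=0$. Then $Z'=-\bar X1_F/a$, contradicting $E[\bar XZ']=0$. So $r$ is strictly monotone. It increases because $r(a)$ is the limiting residual of a point of the cube, and $r(1)=r_{plt}$ is the least such residual. ∎

Put $r_*=\lim_{a\uparrow a_*}r(a)$.

### Second step – Contracting near the limit

**Lemma 6.** *Fix $a\in[1,a_*)$ and $\vartheta'>\vartheta$. There is $\delta>0$ such that, for each $r'>r_{plt}$ with $|r'-r(a)|\le\delta$, whp $\mathcal T_{r'}$ is single-valued and $\vartheta'$-Lipschitz on $\{c:\|c-\bar x_a\|\le\delta\}$. If $a>1$, then $\mathcal T_{r(a)}(\bar x_a)=\bar x_a+o(1)$.*

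*Proof.* Write $\bar x=\bar x_a$. By (5), Lemma 4 applies with $V=\operatorname{span}\chi$, because the last coordinate of $\chi$ is nonzero. So every $x\in\mathcal T_{r'}(c)$ satisfies $\|x-\bar x\|\le\epsilon_\delta$. This gives the last assertion.

By strict feasibility, $c+\Lambda w(x)$ is normal at $x$ for some $\Lambda\ge0$. The set $I=\{i\in F:|x_i|<1\}$ omits at most $\epsilon_\delta n$ indices of $F$, so $\|c_I\|$ is bounded below. Hence $\Lambda>0$ and $\|y-Ax\|=r'$.

Put $\mu_c=1/\Lambda$. Comparing $\mu_cc_I=-w(x)_I$ with (5) gives $|\mu_c-\mu|\le\epsilon_\delta$. So $\mu_cc+w(x)$ is within $\epsilon_\delta$ of $\kappa[Y-\bar X]$, whose entries are nonzero off $F$. The signs of these two vectors agree at all but $\epsilon_\delta n$ indices outside $F$, and there $x_i=\bar x_i$.

Take a second pair $x'\in\mathcal T_{r'}(c')$ and put $d=x'-x$. It has at most $\epsilon_\delta n$ nonzero entries outside $F$. The two residuals have equal norms, so $\langle w(x),d\rangle=-\langle w(x'),d\rangle=\|Ad\|^2/2$. Normality gives
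$$\langle c,d\rangle\le-\frac{\|Ad\|^2}{2\mu_c},\qquad\langle c',d\rangle\ge\frac{\|Ad\|^2}{2\mu_{c'}} .\tag{13}$$
In particular $|\langle\bar x,d\rangle|\le\delta\|d\|$.

Suppose $d\ne0$ and put $t=\langle[\zeta],d\rangle/(\|[\zeta]\|\|d\|)$. Then $\langle[\chi],d\rangle/\|d\|$ is within $\epsilon_\delta$ of $\sqrt\beta\,t$. Lemma 2 with $\mathcal M=\operatorname{span}\zeta$ yields
$$\|Ad\|/\|d\|\ge\sqrt{\alpha(1-\beta t^2)}-\sqrt{p(1-t^2)}-\epsilon_\delta .$$
The difference of square roots is positive. Use $(u-u')^2\ge(1-s)u^2-(1/s-1)u'^2$ with $s=p/(\alpha\theta)$. The square of the difference is then at least
$$(\alpha-p/\theta)\big(1-\theta+(\theta-\beta)t^2\big)\ge\lambda .$$
Subtracting the inequalities in (13) gives $(\lambda-\epsilon_\delta)\|d\|^2\le(\mu+\epsilon_\delta)\|c'-c\|\|d\|$. Take $\delta$ small. ∎

### Third step – Matching the contraction factor

**Lemma 7.** *Let $a\in(1,a_*)$, and let $x^\infty=\bar x_a+o(1)$ be a fixed point of $\mathcal T_{r(a)}$. Whp, every Lipschitz constant $L$ of $\mathcal T_{r(a)}$ on a neighborhood of $x^\infty$ is at least $\vartheta-o(1)$.*

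*Proof.* We first construct a slow direction. Let $P^\perp$ project onto $\chi^\perp$. The map $\mathcal S\xi=1_FB\xi/\sqrt p$ is an isometry of $\chi^\perp$ into itself, and its range is orthogonal to all functions of $h$. For $0<\varrho<1$ put
$$\xi=\sum_{j\ge0}(\varrho\mathcal S)^jP^\perp\zeta,\qquad D=\zeta+\varrho\mathcal S\xi .$$
Then $D$ vanishes off $F$ and is orthogonal to $\bar X$, so $\langle\chi,\mathcal AD\rangle=0$ by (5). Also
$$P^\perp D=\xi,\qquad P^\perp B^*D=\varrho\sqrt p\,\xi,\qquad\|\xi\|^2=\frac{1-\beta}{1-\varrho^2},\qquad\|D\|^2=1+\varrho^2\|\xi\|^2 .$$
Consequently
$$\frac{\|\mathcal AD\|^2}{\|D\|^2}=\frac{(\sqrt\alpha-\varrho\sqrt p)^2(1-\beta)}{1-\beta\varrho^2}\longrightarrow\lambda\qquad\text{as }\varrho\uparrow\frac{\sqrt{p/\alpha}}{\theta}.$$

Let $I$ and $\mu_\infty=\mu+o(1)$ be the set and the multiplier from the proof of Lemma 6, for $c=x^\infty$. Restrict $[D]$ to $I$ and remove its component along $x^\infty_I$. This gives $d=[D]+o(1)$ with $d\perp x^\infty$.

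Fix $b>\|Ad\|^2/(2\mu_\infty)$. Since $w(x^\infty)_I=-\mu_\infty x_I^\infty$, the point $x^\infty+sd-bs^2x_I^\infty/\|x_I^\infty\|^2$ lies in $K_{r(a)}$ for small $s$. The support function $\Psi$ of $K_{r(a)}$ has gradient $\mathcal T_{r(a)}$ near $x^\infty$. So for small $s$ and $t$,
$$ts\|d\|^2-bs^2\le\Psi(x^\infty+td)-\Psi(x^\infty)\le\tfrac12Lt^2\|d\|^2 .$$
Optimizing in $s$ and then in $b$ gives $L\ge\mu_\infty\|d\|^2/\|Ad\|^2$. Lemma 1(a) finishes the proof. ∎

**Theorem 2** (CLuP – dimension-free convergence). *Let $r=r(a)\in(r_{plt},r_*)$ and $\vartheta'\in(\vartheta,1)$, with $\vartheta$ as in (11). Use the radii*
$$r_k=r_{plt}+(r-r_{plt})\min\{k/J,1\},$$
*where $J\ge J_0(\alpha,\sigma,r)$ is fixed. There is a constant $C_0$, independent of $n$, for which the following hold.*

*(a) Whp there is a fixed point $x^\infty$ of $\mathcal T_r$ such that, for every starting vector and all $k\ge1$,*
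$$\|x^k-x^\infty\|\le C_0(\vartheta')^k .$$

*(b) The empirical law of $x^\infty$ converges to that of $\operatorname{clip}(a(1-\tau h))$. Its error rate converges to $Q(1/\tau)$.*

*(c) The local Lipschitz constant of $\mathcal T_r$ at $x^\infty$ converges in probability to $\vartheta$.*

*(d) For an independent start, $\sup_{k\ge1}|p_{err}^{(k)}-P(X_k<0)|\to0$ in probability. The other two limits displayed in Theorem 1 are also uniform in $j$ and $k$.*

*Proof.* The interval $[1,a]$ is compact, and $\bar X_{a'}$ and $r(a')$ are continuous on it. So Lemma 6 provides $\delta_0>0$ and $\vartheta_0\in(0,1)$ with the following property. For each $a'\in(1,a]$, whp $\mathcal T_{r(a')}$ is $\vartheta_0$-Lipschitz on the ball of radius $\delta_0$ about $\bar x_{a'}$, and it moves the center by $o(1)$.

Write $r_k=r(a_k)$ and $a_0=1$. By Lemma 5, for large $J$ we have $\|\bar X_{a_{k+1}}-\bar X_{a_k}\|\le(1-\vartheta_0)\delta_0/4$ for all $k$. By Lemma 4(i), for large $J$ the whole set $K_{r_1}$ lies within $\delta_0/4$ of $\bar x_1$. Thus $\|x^1-\bar x_{a_1}\|\le\delta_0/2$ for every start. This bound propagates to all $k\le J$, because
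$$\vartheta_0\big(\delta_0/2+(1-\vartheta_0)\delta_0/4\big)<\delta_0/2 .$$

From step $J$ on we iterate $\mathcal T_r$, which whp is a contraction of the ball of radius $\delta_0$ about $\bar x_a$ into itself. Its fixed point is $x^\infty=\bar x_a+o(1)$, which gives (b). After a bounded number of further steps the iterates stay in the ball where Lemma 6 gives the constant $\vartheta'$. This proves (a). Lemmas 6 and 7 give (c).

For (d), part (a) and $x^k=[X_k]+o(1)$ imply $\|X_k-\bar X_a\|\le C_0(\vartheta')^k$. Use Theorem 1 for indices up to a large constant, and these two geometric bounds beyond it. For the error rate, recall that $\bar X_a$ has no atom at zero. ∎

### 4.1 CLuP – constant radius

To remove the ramp we need a growth bound on the whole cube. Put
$$\lambda_0=\big(\sqrt\alpha-\sqrt{1/2}\big)^2 .$$

**Lemma 8.** *Let $1<a<(2\alpha)^{1/3}$. Uniformly in $x\in[-1,1]^n$, with $d=x-\bar x_a$ and $N=\kappa(Y-\bar X)$,*
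$$\|Ad\|^2+2\Delta(d)\ge\lambda_0\|d\|^2-o(1).$$

*Proof.* By (12), $a<a_*$. The argument uses only that $h=B\chi$ for a unit vector $\chi$, and both sides are continuous in $\chi$. So we may assume $\chi\in\Phi_T$ for some $T$.

Let $\phi(u)=\max_{|t|\le1}(ut-t^2/2)$. Then $\phi'=\operatorname{clip}$ and $\phi''=1_{(-1,1)}$. Let $\gamma$ be standard normal and jointly Gaussian with $h$. For $|t|\le1$ and $s\in\mathbb R$,
$$(s\gamma+Y-\bar X)(t-\bar X)-\tfrac12(t-\bar X)^2\le\phi(Y+s\gamma)-\phi(Y)-s\gamma\phi'(Y).$$
The right side equals $s^2\gamma^2\int_0^1(1-u)1\{|Y+us\gamma|<1\}\,du$. The Gaussian variable $Y+us\gamma$ has mean $a>1$. By the symmetry $(h,\gamma)\mapsto(-h,-\gamma)$, we get $E[\gamma^21\{Y+us\gamma<1\}]\le1/2$. So the right side has expectation at most $s^2/4$.

Let $g$ be an independent standard Gaussian vector. For unit $\omega\in\mathbb R^{T+1}$ put $\gamma_\omega=\sum_{j\le T}\omega_j[g_j]+\omega_{T+1}g$. Average the last display over coordinates, use the uniform law of large numbers in $\omega$ and bounded $s$, and take $s=2\langle\gamma_\omega,d\rangle$. This gives
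$$\langle\gamma_\omega,d\rangle^2\le\Omega^2+o(1),\qquad\Omega:=\big(\tfrac12\|d\|^2+\Delta(d)/\kappa\big)^{1/2} .$$

Choose $\omega$ in the direction of $((\langle[\varphi_j],d\rangle)_{j\le T},\|P_Td\|)$. By (2) and Cauchy–Schwarz,
$$\|Ad\|\ge\sum_{j\le T}\omega_j\langle\sqrt\alpha[\varphi_j]-[g_j],d\rangle+\|G_T(\omega_{T+1}P_Td)\|-o(1).$$
Add $\Omega-\sqrt\alpha\|d\|$ to both sides and apply (3). We obtain $\|Ad\|\ge\sqrt\alpha\|d\|-\Omega-o(1)$ uniformly in $x$. Hence
$$\|Ad\|^2+2\Delta(d)\ge(\sqrt\alpha\|d\|-\Omega)_+^2+\kappa(2\Omega^2-\|d\|^2)-o(1).$$
The right side is nondecreasing in $\Omega\ge\|d\|/\sqrt2$, because $1+2\kappa\ge2\alpha/a\ge\sqrt{2\alpha}$. At $\Omega=\|d\|/\sqrt2$ it equals $\lambda_0\|d\|^2-o(1)$. ∎

**Theorem 3** (CLuP – constant radius). *Let $1<a<(2\alpha)^{1/3}$ and suppose $2\mu<\lambda_0$. Then (a)–(d) of Theorem 2 hold for the constant radius $r=r(a)$, with (a) valid for every start in the cube. Moreover, whp $x^\infty$ is the unique maximizer of $\|x\|$ over $K_r$.*

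*Proof.* Let $c$ be in the cube, $x\in\mathcal T_r(c)$ and $d=x-\bar x_a$. Since $\bar x_a$ is within $o(1)$ of $K_r$, we have $\langle c,d\rangle\ge-o(1)$. By (6) and Lemma 8, $\lambda_0\|d\|^2\le2\mu\langle c-\bar x_a,d\rangle+o(1)$. So, uniformly in $c$,
$$\|x-\bar x_a\|\le\frac{2\mu}{\lambda_0}\|c-\bar x_a\|+o(1).$$
Every trajectory therefore enters the ball of Lemma 6 after a bounded number of steps, and the proof of Theorem 2 applies from there.

A maximizer $x^*$ of $\|x\|$ over $K_r$ satisfies $x^*\in\mathcal T_r(x^*)$ by Cauchy–Schwarz. The constant trajectory at $x^*$ must converge to $x^\infty$, so $x^*=x^\infty$. ∎

**Corollary.** *Put $a_c=(1-\lambda_0/(2\alpha))^{-1}$. Theorem 3 applies for every $\sigma>0$ and every $a\in(1,a_c)$. In particular:*

*(i) For each fixed $r_{sc}\in\big(1,\sqrt{\alpha/(\alpha-1/2)}\big)$, it applies to $r=r_{sc}r_{plt}$ when $\sigma$ is small enough.*

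*(ii) For fixed $a\in(1,a_c)$, the limiting error rate is $(1+o(1))\,Q(\sqrt\alpha/\sigma)$ as $\sigma\to0$.*

*Proof.* We have $2\mu<2\alpha(1-1/a)<\lambda_0$. With $u=(2\alpha)^{-1/2}$, the bound $1-u^{2/3}\ge\frac23(1-u)\ge\frac12(1-u)^2$ shows that $a_c\le(2\alpha)^{1/3}$.

Fix $a\in(1,a_c)$. By (4), $\tau^2\le\sigma^2/(\alpha-a^2/2)$. So $p$ and $EZ^2$ are at most $4Q((1-1/a)/\tau)$, which is exponentially small in $\sigma^{-2}$. Hence $\tau^{-2}-\alpha\sigma^{-2}\to0$, which proves (ii). Also $r(a)/\sigma\to\sqrt\alpha$, whereas (4) at $a=1$ gives $r_{plt}/\sigma\to\sqrt{\alpha-1/2}$. Lemma 5 now gives (i). ∎

For a uniformly random signal, $Q(\sqrt\alpha/\sigma)$ is the limiting optimal error probability for one bit when all other bits are revealed. No detector, including ML, does better.

### 4.2 Numerical results

The multi-iteration experiments in [1] use $\alpha=0.8$, $\sigma^2=10^{-1.3}$ and $r_{sc}\in\{1.3,1.5\}$. We check that both radii are below $r_*$.

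Put $\nu=(1-1/a)/\tau$ and $Q_2(\nu)=E(h-\nu)_+^2$. Then $p\le Q(\nu)$ and $EZ^2\le a^2\tau^2Q_2(\nu)$. Log-concavity gives $Q(\nu)\le\frac12e^{-0.797\nu}$ and $Q_2(\nu)\le\frac12e^{-1.595\nu}$. For $1\le a\le2$ we have $\log a\le1.387(1-1/a)$. So as long as $\tau\le0.41$,
$$a^2p\le0.76,\qquad \alpha a\beta\le0.58,\qquad EZ^2\le\tau^2/2 .$$
The last bound and (4) give $\tau\le0.4088$. By continuity from $a=1$, these bounds hold on all of $[1,2]$. Hence $a_*>2$.

At $a=2$ we start from $\nu\ge1.2$. Using $Q_2(1.2)<0.048$ in (4) gives $\nu\ge1.7$. Using $Q_2(1.7)<0.0135$ then gives $\nu\ge1.92$, so $p<0.0275$. Since $\tau\ge\sigma/\sqrt\alpha>0.25$, we get $r(2)>0.186$. On the other hand $r_{plt}<0.1227$. Thus $r_*>1.5\,r_{plt}$.

The following approximate values come from (4) and (11). They are not used in any proof.

| $r_{sc}$ | $a$ | $Q(1/\tau)$ | limit reported in [1] | $\vartheta$ |
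|---|---|---|---|---|
| 1.3 | 1.37 | $1.6\cdot10^{-4}$ | $1.6\cdot10^{-4}$ | 0.65 |
| 1.5 | 1.73 | $5.3\cdot10^{-5}$ | $5.3\cdot10^{-5}$ | 0.67 |

## 5 Discussion

**I) Constant radius versus a ramp.** Theorem 1 applies to the unmodified algorithm at every radius above $r_{plt}$. Its convergence from every start is proved only under the condition of Theorem 3. That condition fails at the two parameter points of Section 4.2, where our convergence result needs the ramp.

**II) Sharpness.** The factor $\vartheta$ is the exact worst-case local contraction factor, although a particular trajectory may contract faster. If $a_*$ is finite, the supremum of $\vartheta$ along the branch is one. We make no claim about convergence beyond $r_*$. The comparison with ML concerns error probabilities, and we do not claim that CLuP returns the ML vector.

## 6 Conclusion

The first-iteration characterization of CLuP extends to every iteration through the convex recursion (7). Along the stable branch, a bounded ramp of radii gives linear convergence with dimension-free constants and local factor $\vartheta=\mu/\lambda$, and the characterization holds uniformly in time. Under the condition of Theorem 3 the same is true for a constant radius, and CLuP then solves its nonconvex program globally.

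## References

[1] M. Stojnic. Complexity analysis of the Controlled Loosening-up (CLuP) algorithm. arXiv:1909.01190.

[2] M. Stojnic. Controlled Loosening-up (CLuP) – achieving exact MIMO ML in polynomial time. arXiv:1909.01175.

[3] M. Stojnic. Starting CLuP with polytope relaxation, arXiv:1909.01201; Rephased CLuP, arXiv:2011.11527.

[4] C. Thrampoulidis, W. Xu, B. Hassibi. Symbol error rate performance of box-relaxation decoders in massive MIMO. arXiv:1711.11215.

[5] M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611.

[6] J. Zhang, S. Li. State evolution and universality of iterated linear programs for the binary perceptron. arXiv:2611.04294.

[7] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

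[8] D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

[9] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[10] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory* 67, 2021.

[11] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58, 2012.

[12] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. arXiv:2208.09550.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[14] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

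[15] J. Baik, J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.
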